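# On the relaxed separation problem for multi-item production planning models with a fixed number of capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded mixed integer sets whose blocks of variables can be ordered so that at most $k$ constraints link any initial group of blocks to the others. Multi-item lot-sizing with setup times has this form, with $k$ fixed, if only a fixed number of capacity constraints or of items is retained. For fixed $k$ and $r$, consider all inequalities obtained by at most $r$ nested disjunctive arguments of total size $K$. We give a deterministic algorithm, polynomial in $K$ and the input length, that either proves that a given point satisfies all of these inequalities exactly, or cuts it off by a valid inequality. The cut returned need not belong to the family. With $K$ polynomial, the family contains the split cuts with polynomially bounded disjunctions, the cuts from branch-and-bound trees of polynomial size, and the cover and reverse cover inequalities of the single-period model. As a consequence, one can compute in polynomial time a lower bound for the full lot-sizing problem that is at least as strong as the LP bound with all these cuts from all $k$-period and $k$-item relaxations. The degree of the polynomial grows with $k$ and $r$, and $k$ cannot be part of the input unless $\mathcal P=\mathcal{NP}$.

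**Key words.** mixed integer programming – capacitated lot-sizing – separation – disjunctive cuts – ellipsoid method

## 1. Introduction

A family of valid inequalities improves a bound only to the extent that its violated members can be found. For capacitated production planning, much more is known about which inequalities are strong than about how to find them. In this paper we show that, for relaxations with a fixed number of linking constraints, the full bound of a very large family can be reached in polynomial time.

Our motivating problem is multi-item capacitated lot-sizing with setup times (MCL). There are items $i=1,\dots,P$ and periods $j=1,\dots,T$, and a linear cost is minimized subject to

$$s^i_{j-1}+x^i_j-s^i_j=d^i_j, \tag{1}$$

$$\sum_{i=1}^P (x^i_j+t^iy^i_j)\le c_j, \tag{2}$$

$$0\le x^i_j\le (c_j-t^i)y^i_j,\qquad 0\le s^i_j\le \bar s,\qquad y^i_j\in\{0,1\}. \tag{3}$$

The variables $x$, $y$, and $s$ represent production, setups, and inventory, with $s^i_0=0$. The demands $d^i_j$, setup times $t^i$, capacities $c_j$, and inventory bound $\bar s$ are nonnegative rationals.

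Miller, Nemhauser, and Savelsbergh [2003a] studied the single-period relaxation PI, given by

$$x^i+s^i\ge d^i,\quad \sum_i(x^i+t^iy^i)\le c,\quad 0\le x^i\le(c-t^i)y^i,\quad s^i\ge0,\quad y^i\in\{0,1\}. \tag{4}$$

They derived cover and reverse cover inequalities for it, and stressed that effective use of such cuts must account for more than one period. They gave polynomial separation algorithms when demands and setup times are the same for all items (Miller et al. [2003b]). Akartunalı, Fragkos, Miller, and Wu [2016] later obtained strong bounds from two-period relaxations, using a separation procedure that solves integer programs.

With general data, one cannot expect to find a violated member of a prescribed family efficiently. This is $\mathcal{NP}$-hard for knapsack covers (Klabjan, Nemhauser, and Tovey [1998]), for several related families (Del Pia, Linderoth, and Zhu [2021]), and for split cuts (Caprara and Letchford [2003]). To obtain the *bound* of a family $\mathcal F$, however, it is enough to solve the following problem.

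> **Relaxed separation.** Given a point $\bar z$, either find some valid inequality that $\bar z$ violates, or conclude that $\bar z$ satisfies every inequality in $\mathcal F$.

This is how the theta body handles clique inequalities (Grötschel, Lovász, and Schrijver [1988]), and how Letchford [2000] handles comb inequalities in planar graphs.

We solve relaxed separation in polynomial time for bounded systems in which a fixed number of constraints link earlier blocks of variables to later ones. The family consists of all inequalities that have a disjunctive derivation of fixed depth and polynomial size. The algorithm is not told which disjunctions to use, and there is no error tolerance.

The closest results we know concern a single row or a given disjunction.

- Bazzi, Fiorini, Huang, and Svensson [2016] approximate the knapsack cover and flow cover inequalities by formulations of quasi-polynomial size.
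- Bienstock and Zuckerberg [2018] treat minimum knapsack inequalities with coefficients bounded by a constant.
- Hojny and Roy [2024] separate lifted covers when there are few distinct weights.
- For one explicitly given disjunction, separation is a linear program (Balas [1979]).

With one row, an approximation scheme for the knapsack problem gives approximate separation. With two rows, there is no fully polynomial scheme unless $\mathcal P=\mathcal{NP}$ (Magazine and Chern [1984]).

Several ingredients of our proof have earlier sources. Turning a derivation into functions of the linking constraints is a form of interpolation in the sense of Pudlák [1997]. Refining a relaxed dynamic program along spurious solutions underlies dynamic discretization discovery (Boland, Hewitt, Marshall, and Savelsbergh [2017]). Our refinement rule adapts volume-reduction methods for learning a halfspace (Maass and Turán [1994]), and it produces segments of low crossing number in the sense of Chazelle and Welzl [1989]. The main new step is Proposition 7. It converts a failure to certify one inequality into a linear restriction on the coefficients of all certifiable inequalities.

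Section 2 defines the systems and the derivations, states the main theorem, and replaces derivations by piecewise affine certificates. Section 3 gives a procedure that either certifies a trial inequality or returns many spurious solutions. Section 4 uses these solutions to choose the next trial inequality, which completes the algorithm. Section 5 applies the result to MCL and to the inequalities for PI.

## 2. Basic definitions and results

### 2.1. Systems of bounded width

**Definition 1.** A *system* consists of nonempty sets $Z_1,\dots,Z_n$, each given as a finite union of rational polytopes, and of rational linear equations and inequalities, called *rows*, in $z=(z_1,\dots,z_n)\in\mathbb R^m$. Its feasible set $X$ consists of the points of $Z_1\times\dots\times Z_n$ that satisfy the rows. A row is *open at $i$* if it involves both one of $z_1,\dots,z_i$ and one of $z_{i+1},\dots,z_n$. The system has *width* at most $k$ if at most $k$ rows are open at each $i$.

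We call $z_i$ a block, and we assume that $k\ge1$ and $m,n\ge2$. With bounded inventories, PI has width 1.

A *$k$-period relaxation* of MCL keeps all of (1) and (3), and any $k$ of the constraints (2). A *$k$-item relaxation* keeps all periods and deletes all but $k$ items.

**Proposition 1.** *Every $k$-period relaxation and every $k$-item relaxation of MCL has width at most $k+1$.*

*Proof.* Use the blocks $(x^i_j,y^i_j,s^i_j)$, with the sets given by (3). In the first case, order them by item and then by period. At most $k$ capacity rows and one balance row are open at any point. In the second case, order them by period and then by item. At most $k$ balance rows and one capacity row are open. ∎

### 2.2. Derivations

A *box* is a product $C=C_1\times\dots\times C_n$ of nonempty sets $C_i\subseteq Z_i$. A *term* with box $C$ is a set
$$\Big\{z\in C:\ \sum_i w_i(z_i)\in I\Big\},$$
where $I\subseteq\mathbb Z$ and the *labels* $w_i:C_i\to\mathbb Z$ are arbitrary functions.

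**Definition 2.** A *derivation of depth $r\ge1$* of $\pi z\le\pi_0$ on a box $C$ consists of finitely many terms $D^\tau$, with boxes $C^\tau\subseteq C$, whose union is $C$, and of inequalities $\alpha^\tau z\le\alpha_0^\tau$ such that

$$\pi z-\pi_0\le\alpha^\tau z-\alpha_0^\tau\qquad\text{for all } z\in D^\tau. \tag{5}$$

Each $\alpha^\tau z\le\alpha^\tau_0$ is a linear combination of the rows, with nonnegative multipliers on inequalities. If $r\ge2$, one may add to it finitely many inequalities that have derivations of depth $r-1$ on $C^\tau$.

The derivation has *size* at most $K$ if, including its subderivations,

- it has at most $K$ terms;
- all labels have absolute value at most $K$;
- all row multipliers have absolute value at most $2^K$.

We write $\mathcal F(r,K)$ for the set of rational inequalities of encoding length at most $K$ that have a derivation of depth $r$ and size at most $K$ on $Z_1\times\dots\times Z_n$.

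These inequalities are valid for $X$. A derivation on a box restricts to any smaller box.

**Example 1.** Miller et al. [2003a] consider PI with $c=16$, $t=(2,2,1,3)$, and $d=(5,4,5,10)$, and obtain the facet
$$s^1+s^2+s^3\ge 8-2y^1-y^2-2y^3 .$$
It has a derivation with two terms. On the term $y^1+y^2+y^3=3$, condition (5) holds with multiplier 1 on the capacity row. On the term $y^1+y^2+y^3\le2$, it holds with multiplier 0.

More generally, suppose that each $Z_i$ is the set of mixed 0–1 points of a polytope. LP duality, or Farkas' lemma for an infeasible term, supplies multipliers of polynomial encoding length in the following cases. The sizes also depend polynomially on the encoding lengths of the system and the cuts.

1. An inequality valid for the LP relaxations at all leaves of a tree that branches on single variables has depth 1. Its size is polynomial in the number of leaves.
2. A split cut for a disjunction $wy\le w_0$ or $wy\ge w_0+1$ on the binary variables has depth 1. Its size is polynomial in $\|w\|_1$.
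3. A cut obtained by $r$ rounds of these two operations has depth $r$. Each term needs at most $m+1$ earlier cuts, so the size remains polynomial for fixed $r$.

**Theorem 2.** *Fix $k$ and $r$. There is a deterministic algorithm that, given a system of width at most $k$, a rational point $\bar z$, and an integer $K$, either returns an inequality that is valid for $X$ and violated by $\bar z$, or correctly concludes that $\bar z$ satisfies every inequality in $\mathcal F(r,K)$. Its running time is polynomial in $K$ and in the encoding lengths of the system and $\bar z$.*

The proof is completed in Section 4.

### 2.3. Certificates

The *state* after block $i$ is the vector in $\mathbb R^k$ that lists the partial sums, over blocks $1,\dots,i$, of the rows open at $i$, padded with zeros. The initial and final states are 0. Let $U_0$ be an integer bound on the absolute values of all partial sums.

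Let $\Gamma_i$ be the set of triples $(u,z_i,u')$ with $z_i\in Z_i$ and $u,u'\in[-U_0,U_0]^k$ such that choosing $z_i$ in state $u$ leads to state $u'$ and satisfies the rows whose last block is $i$. This is an explicit finite union of polytopes. We have $z\in X$ if and only if there are states $u_0=0,u_1,\dots,u_n=0$ with $(u_{i-1},z_i,u_i)\in\Gamma_i$ for all $i$.

A function on a Euclidean space *has $N$ pieces* if it is continuous and, at every point, equals one of a list of at most $N$ affine functions. It *has slope at most $\Lambda$* if the gradients of these pieces have $\ell_1$ norm at most $\Lambda$. It is then $\Lambda$-Lipschitz in the $\ell_\infty$ norm.

**Lemma 3.** *Let $f$ have $N$ pieces. If no difference of two pieces takes both a positive and a negative value on a convex set, then $f$ agrees with one piece on that set. A sum of at most $K$ such functions on $\mathbb R^k$ has $(KN^2)^k$ pieces.*

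*Proof.* The zero sets of the nonconstant differences divide the space into closed full-dimensional cells. Distinct pieces never agree in the interior of a cell. By connectedness and continuity, $f$ equals one piece on each cell.

Take a relative interior point of the convex set and a cell containing it. A difference that vanishes at this point vanishes on the whole set. Any other difference has the same weak sign on the set as on the cell. Thus the cell contains the set.

The last claim holds because $h$ hyperplanes divide $\mathbb R^k$ into at most $(h+1)^k$ cells. ∎

**Definition 3.** A *certificate* for $\pi z\le\pi_0$ on a box $C$ is a sequence of functions $V_0,\dots,V_n$ on $\mathbb R^k$ such that $V_0=0$, $V_n$ is a constant not exceeding $\pi_0$, and

$$V_i(u')\ge V_{i-1}(u)+\pi_iz_i\qquad\text{for all }(u,z_i,u')\in\Gamma_i\text{ with }z_i\in C_i. \tag{6}$$

If no box is mentioned, it is $Z_1\times\dots\times Z_n$.

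**Proposition 4.** *For fixed $k$ and $r$, every inequality in $\mathcal F(r,K)$ has a certificate whose functions have slope at most $kK2^K$ and a number of pieces polynomial in $n$ and $K$.*

*Proof.* Consider first a combination of rows with multipliers $\rho$. Let $V_i(u)$ be the $\rho$-weighted sum of the partial sums in $u$, plus the $\rho$-weighted sum of the right-hand sides of the rows that end by block $i$. This is an affine certificate. Certificates on the same box can be added.

We now use induction on the depth, for derivations on arbitrary boxes. By the preceding paragraph and induction, each $\alpha^\tau z\le\alpha^\tau_0$ has a certificate $V^\tau$ on $C^\tau$.

Call $\tau$ *compatible* with a prefix $\xi\in C_1\times\dots\times C_i$ if $\xi\in C^\tau_1\times\dots\times C^\tau_i$. Every prefix has a compatible term, because the terms cover $C$. For compatible $\tau$, write $w^\tau(\xi)$ for the sum of the labels of $\xi$, and set
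$$h^\tau_i(\xi)=\sup\Big\{\sum_{l\le i}(\pi_l-\alpha^\tau_l)\xi'_l:\ \xi'\in C^\tau_1\times\dots\times C^\tau_i,\ w^\tau(\xi')=w^\tau(\xi)\Big\}.$$
This number is finite. For given $i$ and $\tau$, it takes at most $2nK+1$ values. Define

$$V_i(u)=\max_{\xi}\ \min_{\tau\text{ compatible with }\xi}\ \big\{V^\tau_i(u)+h^\tau_i(\xi)\big\}. \tag{7}$$

Only finitely many different functions occur in (7), so $V_i$ is continuous. Clearly $V_0=0$.

To prove (6), let $\xi$ attain the maximum for $V_{i-1}(u)$. Every $\tau$ compatible with $(\xi,z_i)$ is compatible with $\xi$, and
$$V_i^\tau(u')\ge V^\tau_{i-1}(u)+\alpha^\tau_iz_i,\qquad h_i^\tau(\xi,z_i)\ge h^\tau_{i-1}(\xi)+(\pi_i-\alpha_i^\tau)z_i .$$
Adding these and minimizing over $\tau$ gives (6). For $\xi\in C$, choose $\tau$ with $\xi\in D^\tau$. Every $\xi'$ in the definition of $h_n^\tau(\xi)$ also lies in $D^\tau$, so (5) gives $h^\tau_n(\xi)\le\pi_0-\alpha_0^\tau$. Hence $V_n\le\pi_0$.

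By Lemma 3, we may take $N_1=K(2nK+1)$ pieces at depth 1 and $N_r=N_1(KN_{r-1}^2)^k$ pieces at depth $r$. The gradient of each piece is a sum of multiplier vectors from distinct terms, which gives the bound on the slope. ∎

## 3. Testing a trial inequality

Fix $\bar z$, a rational trial vector $\hat\theta\in\mathbb R^m$ with $\|\hat\theta\|_2\le2$, and a rational $\nu\in(0,1]$. We try to prove that

$$\hat\theta(z-\bar z)\le-\nu/2 \tag{8}$$

is valid for $X$. Note that $\bar z$ violates (8).

Let $\kappa=k+1$. We write a point of $\mathbb R^\kappa$ as $p=(u(p),v(p))$, where $u(p)$ is a state and $v(p)$ records a partial sum of the left-hand side of (8). Choose an integer
$$U\ge\max\Big\{1,\ U_0,\ \sum_i\max_{z_i\in Z_i}\|z_i-\bar z_i\|_2\Big\}.$$
Let $1/\gamma$ be a positive integer, and let $\mathcal G=\gamma\mathbb Z^\kappa\cap[-2U,2U]^\kappa$.

**Definition 4.** Put $q_0=(0,0)$ and $p_n=(0,-\nu/2)$. A *trajectory* consists of points $p_i,q_i\in\mathcal G$ for $1\le i<n$, and triples $(u_i^-,z_i,u_i^+)\in\Gamma_i$ for $1\le i\le n$, such that

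$$\begin{gathered}\|u^-_i-u(q_{i-1})\|_\infty\le\gamma,\qquad \|u_i^+-u(p_i)\|_\infty\le\gamma,\\ v(p_i)\le v(q_{i-1})+\hat\theta_i(z_i-\bar z_i)+\gamma .\end{gathered} \tag{9}$$

An affine function *splits* a pair of points if it is positive at exactly one of them.

A trajectory arrives at $p_i$ and then jumps to $q_i$, so it need not describe a feasible solution. The next result produces trajectories whose jumps rarely cross any one hyperplane. It is essential that the bound $\chi$ does not depend on $R$.

**Proposition 5.** *For fixed $k$, there is an integer $\chi=O(\log(2U/\gamma))$ with the following property. Given $R$, one can, in time polynomial in $R$ and the encoding length of the data, either prove that (8) is valid for $X$, or find $R$ trajectories such that, for each $i$, no affine function splits more than $\chi$ of their $R$ pairs $(p_i,q_i)$.*

*Proof.* We find one trajectory in each round. Let $Y_i$ be the set of points $p_i$ and $q_i$ from earlier rounds.

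Identify an affine function $h$ with its coefficient vector. The hyperplanes $\{h:h(p)=0\}$, $p\in Y_i$, divide the cube $(-1,1)^{\kappa+1}$ into open convex *chambers*. Call two points of $\mathcal G$ *$i$-equivalent* if no centroid of a chamber splits them. Since $\kappa$ is fixed, the chambers and their centroids can be computed in polynomial time. The same holds for linear descriptions of the polynomially many equivalence classes.

We search for a trajectory in which $p_i$ and $q_i$ are $i$-equivalent for every $i$. This is a path problem in a layered graph whose nodes are the classes, with source $q_0$ and sink $p_n$. Two consecutive nodes are joined if they contain points $q_{i-1}$ and $p_i$ that satisfy (9) for some triple in $\Gamma_i$. On the grid, strict rational inequalities can be replaced by weak ones. Thus, for each polytope in $\Gamma_i$, testing an arc is a mixed integer program with at most $2\kappa$ integer variables. It is solvable in polynomial time (Lenstra [1983]).

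Suppose that some $z\in X$ violates (8). Round its states and its partial sums $\sum_{l\le i}\hat\theta_l(z_l-\bar z_l)$ up to the grid. This gives a trajectory with $p_i=q_i$ for all $i$. Hence, if the search fails, (8) is valid.

Now suppose that all $R$ searches succeed, and fix $i$ and an affine function $h$. Subtract a small constant from $h$ and scale it. In this way we may assume that $h$ lies in the open cube and vanishes nowhere on $\mathcal G$, without changing the pairs that it splits. In every round, $h$ then belongs to a chamber.

If $h$ splits the new pair $(p_i,q_i)$, the centroid of its chamber does not. So at one of the two points, exactly one of $h$ and the centroid is positive. The next chamber of $h$ therefore lies in an open halfspace that excludes the centroid. By the theorem of Grünbaum [1960], such a halfspace contains at most a fraction $1-1/e$ of the volume of a convex body.

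Every chamber is defined by inequalities with integer coefficients of absolute value at most $2U/\gamma$. By Cramer's rule, $\kappa+2$ affinely independent vertices of its closure span a simplex of volume at least $(2U/\gamma)^{-O(1)}$. The volume can therefore shrink by the factor $1-1/e$ only $O(\log(2U/\gamma))$ times. ∎

## 4. The separation algorithm

### 4.1. From trajectories to a restriction on the coefficients

We will search for the coefficient vector $\theta$ of a cut by the ellipsoid method. A trajectory without jumps would give a linear restriction on $\theta$, by adding the inequalities (6) along it. A jump, however, changes the unknown function $V_i$ by an unknown amount. That amount can be exponentially larger than the width of the current ellipsoid.

We deal with this by subtracting vector-valued affine potentials, which are fitted at successively finer scales. At each scale, either the fit improves, or its failure reveals a restriction on $\theta$. The potentials are defined on the classes given by the following known result.

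**Proposition 6.** (Partition theorem, Matoušek [1992]) *For each fixed $D\ge2$ there is a constant $c_D\ge1$ with the following property. Let $M\ge2$ and $R/M\ge2$ be integers. Any $R$ points in $\mathbb R^D$ can be partitioned in polynomial time into classes of size between $R/M$ and $2R/M$ so that, for every hyperplane, at most $c_DM^{1-1/D}$ classes have points strictly on both sides.*

In the rest of this subsection, $\|\cdot\|$ is the $\ell_\infty$ norm.

**Proposition 7.** *Fix $\kappa$. Let $n,m,N,\chi,1/\beta$ be positive integers, and let $W_0,\omega$ be positive rationals. One can compute an integer $R$, polynomially bounded in $n,m,N,\chi,1/\beta$, and $\log(2+W_0/\omega)$, for which the following holds.*

*For $j=1,\dots,R$, let rational points $p_{ji},q_{ji}\in\mathbb R^\kappa$ $(1\le i<n)$ and rational vectors $b_{ji}\in\mathbb R^m$ $(1\le i\le n)$ be given, with $\sum_i\|b_{ji}\|\le W_0$. Suppose that, for each $i$, no affine function splits more than $\chi$ of the pairs $(p_{ji},q_{ji})$. Call $\delta\in\mathbb R^m$ admissible if $\|\delta\|_1\le1$ and there are functions $\Phi_1,\dots,\Phi_{n-1}$ with $N$ pieces such that, with $\Phi_0\equiv0$ and $\Phi_n\equiv-\omega$,*

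$$\Phi_i(p_{ji})\ge\Phi_{i-1}(q_{j,i-1})+\delta b_{ji}\qquad\text{for all }j\text{ and }i. \tag{10}$$

*Then one can compute in polynomial time a vector $g$ with $\|g\|=1$ such that $\delta g\le\beta$ for every admissible $\delta$.*

*Proof.* Let $H$ be the least nonnegative integer with $2^{-H}W_0<\omega/2$. Set
$$\varepsilon=\frac{\beta}{16(\kappa+2)},\qquad \eta=\frac{\varepsilon^2}{n},\qquad \zeta=\frac{\varepsilon}{m},$$
$$M=\Big\lceil\big(2c_{\kappa+1}nN^2/\zeta\big)^{\kappa+1}\Big\rceil,\qquad B=\frac{17\,mn\chi N^2M}{\eta}.$$
Let $R$ be the least multiple of $M$ with $R\ge(H+1)B/\zeta$.

For each $i<n$, apply Proposition 6 to the distinct points $(p_{ji},j)\in\mathbb R^{\kappa+1}$. This partitions the indices $j$ into at most $M$ *$i$-classes*.

For each $i$-class $J$ we maintain an affine map $A_{iJ}:\mathbb R^\kappa\to\mathbb R^m$, initially zero. When an index $j$ is understood, $A_i$ denotes the map of the $i$-class containing $j$. We put $A_0=A_n=0$. The *residuals* of $j$ are $e_{j0}=0$ and

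$$e_{ji}=\sum_{l\le i}b_{jl}+\sum_{l<i}\big(A_l(q_{jl})-A_l(p_{jl})\big)-A_i(p_{ji}),\qquad 1\le i\le n. \tag{11}$$

*The algorithm.* We maintain a scale $W$ and a set of *active* indices such that

$$\|e_{ji}\|\le W\qquad\text{for all active }j\text{ and all }i. \tag{12}$$

Initially $W=W_0$ and all indices are active. To *record* a nonzero vector means to divide it by its norm and append it to a list. We run $H$ phases, each with four steps.

1. For every active $j$ with $\|e_{jn}\|>\varepsilon W$, record $e_{jn}$ and deactivate $j$.
2. Treat each $i<n$ and each $i$-class $J$ in turn. Among the points $p_{ji}$ with $j\in J$ active, choose an affine basis of their affine hull that spans a simplex of largest volume. Let $G_{iJ}$ be an affine map that sends each basis point $p_{ji}$ to $e_{ji}$. If some active $j\in J$ has $\|e_{ji}-G_{iJ}(p_{ji})\|>W/4$, record this difference, deactivate $j$ and the basis indices, and start again with the same class. Otherwise keep $G_{iJ}$. If the class has no active index, put $G_{iJ}=0$.
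3. Deactivate every active $j$ with $\|G_i(q_{ji})-G_i(p_{ji})\|>W/(4n)$ for some $i<n$. Here $G_i$ is the map kept for the $i$-class of $j$.
4. Replace each $A_{iJ}$ by $A_{iJ}+G_{iJ}$, and replace $W$ by $W/2$.

Each recorded vector has a coordinate equal to $1$ or $-1$. At the end, choose the coordinate and sign shared by the most recorded vectors, and let $g$ be the average of those vectors. Then $\|g\|=1$. If the list is empty, let $g$ be any unit coordinate vector.

*The invariant.* Step 4 changes $e_{ji}$ to
$$e_{ji}-G_i(p_{ji})+\sum_{l<i}\big(G_l(q_{jl})-G_l(p_{jl})\big),$$
where $G_n=0$. If $j$ is still active, the first difference has norm at most $W/4$, by Step 2 for $i<n$ and by Step 1 for $i=n$. The sum has norm at most $W/4$ by Step 3. Thus (12) is preserved.

*The running time.* A basis has at most $\kappa+1$ points and is found by enumeration. We compute $G_{iJ}$ by Cramer's rule from a nonsingular minor of the matrix of basis points, augmented by ones. This matrix consists of input data. At most $nM$ maps are kept in a phase. So in each phase a common denominator of all maps and residuals is multiplied by an integer whose length is bounded by a fixed polynomial in the input length. By (12), the magnitudes of the coefficients also have polynomial length. The algorithm is therefore polynomial.

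*Step 3 deactivates at most $B$ indices in each phase.* An index that reaches Step 3 has $\|G_i(p_{ji})\|\le5W/4$. If it is deactivated there, its pair is split by a function of the form "a coordinate of $G_{iJ}$ minus $\lambda$", where $\lambda\in[-2W,2W]$ is a multiple of $W/(4n)$. Over all $i$ there are at most $nMm(16n+1)$ such functions. Each splits at most $\chi$ pairs, and $1/\eta\ge n$, so the total is at most $B$.

*Regular indices.* Fix an admissible $\delta$ and its functions $\Phi_i$. The algorithm does not depend on them. For the current maps, put
$$F_{iJ}=\Phi_i-\delta A_{iJ},$$
again written $F_i$ when $j$ is understood, with $F_0\equiv0$ and $F_n\equiv-\omega$. By (10) and (11),

$$F_i(p_{ji})\ge F_{i-1}(q_{j,i-1})+\delta(e_{ji}-e_{j,i-1}). \tag{13}$$

Call $j$ *regular*, for the current maps and scale, if for every $i<n$ the values $F_i(p_{ji})$ and $F_i(q_{ji})$ differ by at most $\eta W$ after both are truncated to $[-4W,4W]$.

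**Lemma 8.** *At the start of each phase, and after the last phase, at most $B$ indices are not regular. Every regular active $j$ satisfies*

$$\delta e_{jn}\le\varepsilon^2W-\omega, \tag{14}$$

$$|F_i(p_{ji})-\delta e_{ji}|\le\|e_{jn}\|+\varepsilon^2W\qquad(1\le i<n). \tag{15}$$

*Proof.* Fix $i$. At most $N^2\chi$ pairs are split by a difference of two pieces of $\Phi_i$. On each remaining pair, $\Phi_i$ agrees with a single piece $f$, by Lemma 3. If such a pair violates regularity, it is split by $f-\delta A_{iJ}-\lambda$ for some multiple $\lambda\in[-4W,4W]$ of $\eta W$. There are at most $9NM/\eta$ such functions. Summing over $i$ gives at most $n\chi(N^2+9NM/\eta)\le B$ irregular indices.

Now let $j$ be regular and active. Since $\|\delta\|_1\le1$, we have $|\delta e_{ji}|\le W$ for all $i$. Regularity implies two facts for any $\lambda\in[-3W,3W]$:

- if $F_i(p_{ji})\ge\lambda$, then $F_i(q_{ji})\ge\lambda-\eta W$;
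- if $F_i(q_{ji})\le\lambda$, then $F_i(p_{ji})\le\lambda+\eta W$.

Use (13) and the first fact forward from $F_0=0$. Use (13) and the second fact backward from $F_n\le0$. For $1\le i\le n$ this gives
$$\delta e_{ji}-(i-1)\eta W\ \le\ F_i(p_{ji})\ \le\ \delta(e_{ji}-e_{jn})+(n-i)\eta W .$$
All the thresholds used lie in $[-3W,3W]$, because $n\eta=\varepsilon^2<1$. The lower bound at $i=n$ gives (14), and the two bounds together give (15). ∎

*Many vectors are recorded.* After the last phase, $W<\omega/2$. A regular active index would then satisfy $-W\le\delta e_{jn}\le W-\omega$, which is impossible. So at most $B$ indices remain active.

Step 3 has removed at most $HB$ indices. Hence Steps 1 and 2 have removed at least $R-(H+1)B\ge R/2$. Each recorded vector accounts for at most $\kappa+2$ of them, so at least $R/(2(\kappa+2))$ vectors are recorded.

*Almost all recorded vectors give valid restrictions.* Call an $i$-class *crossed* if a difference of two pieces of $\Phi_i$ takes both a positive and a negative value on its points $p_{ji}$. By Proposition 6, the total size of the crossed classes, over all $i$, is at most
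$$nN^2\cdot c_{\kappa+1}M^{1-1/(\kappa+1)}\cdot\frac{2R}{M}\le\zeta R .$$

Call a recorded vector *bad* if it was recorded in Step 2 for a crossed class, or if one of the indices deactivated with it was irregular in that phase. Different vectors deactivate disjoint sets of indices. Hence at most $\zeta R+HB\le2\zeta R$ vectors are bad.

Let $g'$ be a recorded vector that is not bad. If it comes from Step 1, then (14) gives $\delta g'\le\varepsilon\le\beta/2$.

Suppose that it comes from Step 2, with index $j$ and basis indices $j_l$. Write $p_{ji}=\sum_l\lambda_lp_{j_li}$ with $\sum_l\lambda_l=1$. The basis has largest volume, so $|\lambda_l|\le1$ for all $l$. Before normalization the vector is $e_{ji}-\sum_l\lambda_le_{j_li}$. The class is not crossed, so by Lemma 3 the function $F_{iJ}$ is affine on the convex hull of its points. Thus
$$F_{iJ}(p_{ji})=\sum_l\lambda_lF_{iJ}(p_{j_li}).$$
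All indices involved have passed Step 1, so for each of them the right-hand side of (15) is at most $2\varepsilon W$. Therefore
$$\Big|\delta\Big(e_{ji}-\sum_l\lambda_le_{j_li}\Big)\Big|\le2(\kappa+2)\varepsilon W .$$
The vector has norm greater than $W/4$, and so $\delta g'\le8(\kappa+2)\varepsilon=\beta/2$.

*Conclusion.* The vector $g$ is an average of at least $R/(4m(\kappa+2))$ recorded vectors. The fraction of bad vectors among them is at most $8m(\kappa+2)\zeta=\beta/2$. Every bad vector $g'$ satisfies $\delta g'\le1$. It follows that $\delta g\le\beta$. ∎

### 4.2. Finding the cut

The following theorem depends only on certificates. Their pieces may have arbitrary real coefficients.

**Theorem 9.** *Fix $k$. Given a system of width at most $k$, a rational point $\bar z$, a positive integer $N$, and rationals $\Lambda\ge1$ and $\nu\in(0,1]$, one can, in time polynomial in $N$ and the encoding length of the other data, either*

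1. *find an inequality that is valid for $X$ and violated by $\bar z$; or*
2. *conclude that $\pi\bar z<\pi_0+\nu$ for every inequality $\pi z\le\pi_0$ with $\|\pi\|_2\le1$ that has a certificate with $N$ pieces and slope at most $\Lambda$.*

*Proof.* Let $\mathcal T$ be the set of vectors $\theta$ with $\|\theta\|_2\le2$ for which there are functions $V_i$, with $N$ pieces and slope at most $\Lambda$, such that $V_0=0$, $V_n=-3\nu/4$, and

$$V_i(u')\ge V_{i-1}(u)+\theta_i(z_i-\bar z_i)\qquad\text{on }\Gamma_i. \tag{16}$$

Suppose that conclusion 2 fails for some $(\pi,\pi_0)$. Subtracting $\sum_{l\le i}\pi_l\bar z_l$ from the $i$th function of its certificate gives (16) for $\theta=\pi$, with $V_n\le-\nu$. A change of $\pi$ of Euclidean length at most $\nu/(4U)$ is absorbed by adding constants to the $V_i$, and this raises $V_n$ by at most $\nu/4$. Thus $\mathcal T$ contains a ball of radius $\nu/(4U)$.

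We use the shallow-cut ellipsoid method (Grötschel et al. [1988], Section 3.3), starting from the ball of radius 2. For an ellipsoid $E$ with center $\hat\theta$, put $|f|_E=\max_{\theta\in E}(\theta-\hat\theta)f$. Suppose that, for each ellipsoid generated, we supply a vector $f\ne0$ with

$$(\theta-\hat\theta)f\le\frac{|f|_E}{m+1}\qquad\text{for all }\theta\in\mathcal T\cap E. \tag{17}$$

The method then keeps any ball contained in $\mathcal T$ inside its ellipsoids. After polynomially many steps, with numbers of polynomial length, it reaches a volume smaller than that of a ball of radius $\nu/(4U)$. This proves conclusion 2. It therefore suffices, for a given $E$, to find either such an $f$ or a cut as in conclusion 1.

If $\|\hat\theta\|_2>2$, take $f=\hat\theta$. Otherwise, compute a nonsingular rational matrix $L$ with
$$|f|_E\le\|Lf\|_\infty\le2m|f|_E\qquad\text{for all }f .$$
To do so, diagonalize the quadratic form $|f|^2_E$ by rational elimination, approximate the square roots of the diagonal entries from above within a factor 2, and multiply by $m$.

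Set
$$\gamma=\frac1{\lceil24n\Lambda/\nu\rceil},\qquad\omega=\frac\nu8,\qquad\beta=\frac1{2m(m+1)} .$$
Let $W_0$ be $U$ times the largest $\ell_1$ norm of a row of $L$. Take $\chi$ from Proposition 5, and then $R$ from Proposition 7. Run the algorithm of Proposition 5. If it proves (8), we have conclusion 1.

Otherwise it returns $R$ trajectories. Let $z_{ji}$ be block $i$ of trajectory $j$, and put $b_{ji}=L(z_{ji}-\bar z_i)$, where the block is padded with zeros to a vector in $\mathbb R^m$.

Let $\theta\in\mathcal T\cap E$, and define $\delta$ by $\delta Lf=(\theta-\hat\theta)f$ for all $f$. Since $\delta Lf\le|f|_E\le\|Lf\|_\infty$, we have $\|\delta\|_1\le1$. With the functions from (16), put
$$\Phi_i(u,v)=V_i(u)-v+3i\Lambda\gamma .$$
By (9) and (16), every trajectory satisfies
$$V_i(u(p_i))-v(p_i)\ \ge\ V_{i-1}(u(q_{i-1}))-v(q_{i-1})+(\theta_i-\hat\theta_i)(z_i-\bar z_i)-(2\Lambda+1)\gamma .$$
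Moreover, $\Phi_0(q_0)=0$ and $\Phi_n(p_n)\le-3\nu/4+\nu/2+\nu/8=-\omega$. Hence (10) holds, and $\delta$ is admissible.

Let $g$ be the vector from Proposition 7, and put $f=L^{-1}g$. For every $\theta\in\mathcal T\cap E$,
$$(\theta-\hat\theta)f=\delta g\le\beta\|Lf\|_\infty\le\frac{|f|_E}{m+1},$$
which is (17). ∎

*Proof of Theorem 2.* Let $\langle\bar z\rangle$ be the encoding length of $\bar z$. If $\bar z$ violates a member of $\mathcal F(r,K)$, it does so by at least $2^{-K-\langle\bar z\rangle}$. After division by $2^K$, that inequality has $\|\pi\|_2\le1$. Apply Theorem 9 with $\nu=2^{-2K-\langle\bar z\rangle}$, and with $N$ and $\Lambda$ from Proposition 4. ∎

## 5. Bounds for production planning problems

### 5.1. Combining relaxations

Theorem 2 produces cuts in the original variables. It can therefore be applied to many overlapping relaxations of a problem whose own width is unbounded. We give infeasible minimization problems the value $+\infty$.

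**Theorem 10.** *Fix $k$ and $r$. Suppose that we are given a rational mixed integer minimization problem with bounded variables, a list of relaxations of its feasible set that are systems of width at most $k$, and an integer $K$. Let $v^{IP}$ be the optimal value. Let $v^{cl}$ be the value of the LP relaxation after adding the family $\mathcal F(r,K)$ of every system in the list. Then one can compute, in time polynomial in $K$ and the input length, a value $v$ with*
$$v^{cl}\le v\le v^{IP}.$$

*Proof.* When finite, $v^{cl}$ and $v^{IP}$ are rationals with denominators at most a computable integer $Q$ of polynomial length.

For a rational $a$, let $\Pi_a$ be the set of points of cost at most $a$ in the convex hull of the feasible solutions. This polytope has a description by inequalities of polynomial encoding length. Its nonemptiness can therefore be decided in polynomial time from a separation oracle (Grötschel et al. [1988], Theorem 6.4.1).

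Run that algorithm. Answer each query by checking the LP constraints and the cost bound, and then calling Theorem 2 for each system. If no violated inequality is returned, stop: the query point shows that $v^{cl}\le a$. If this never happens, all answers are correct for $\Pi_a$, and the algorithm decides whether $\Pi_a$ is empty. In every case we establish either $v^{cl}\le a$ or $v^{IP}>a$.

First take $a$ to be an upper bound on the cost. If $v^{IP}>a$, return $+\infty$. Otherwise, bisection gives $a^-<a^+$ with
$$a^-<v^{IP},\qquad v^{cl}\le a^+,\qquad a^+-a^-<Q^{-2}.$$
The interval $(a^-,a^+]$ contains at most one rational with denominator at most $Q$, and continued fractions find it. If it exists, it lies between $v^{cl}$ and $v^{IP}$, and we return it. If not, then $v^{cl}\le a^-$, and we return $a^-$. ∎

**Proposition 11.** *Unless $\mathcal P=\mathcal{NP}$, Theorem 10 does not hold with $k$ as part of the input, even for $r=1$.*

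*Proof.* Write a CNF formula as a 0–1 system with one row for each clause, and use the zero objective. If the formula is unsatisfiable, the boxes that falsify the individual clauses cover the cube. They give a derivation of $0\le-1$ of depth 1 and polynomial size, so $v^{cl}=+\infty$. If it is satisfiable, then $v^{IP}=0$. ∎

### 5.2. Cover and reverse cover inequalities

Fix a period $j$ of MCL and drop its index from $x$, $y$, and $c$. Write $d^i_{hl}=d^i_h+\dots+d^i_l$. For each item choose a period $l\ge j$ and a set $O\subseteq\{j+1,\dots,l\}$, and put
$$d^i=d^i_{jl},\qquad s^i=s^i_{j-1}+\sum_{h\in O}d^i_{hl}y^i_h+\sum_{j<h\le l,\ h\notin O}x^i_h .$$
Each choice gives an instance of PI, so there are exponentially many instances for each period. Substitutions of this kind let the inequalities for PI take several periods into account (see Miller et al. [2000]).

Put $a^i=t^i+d^i$, $\ell^i=x^i+t^iy^i$, and $\sigma^i=s^i-d^i(1-y^i)$. We write $a(S)=\sum_{i\in S}a^i$, and likewise for other vectors. Below, $S$, $S'$, and $T'$ are disjoint sets of items with $d^i>0$.

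*Covers.* Let $\lambda=a(S)-c\ge0$. Let $n_S$ be the number of $i\in S$ with $a^i>\lambda$. Let $E_h$ be the sum of the $\min\{h,n_S\}$ largest values $a^i-\lambda$, $i\in S$, and put
$$\phi(u)=\max\Big\{\max_{0\le h<n_S}\min\{h\lambda,\ u-E_h\},\ \ u-E_{n_S}\Big\}.$$
The lifted cover inequality is

$$\sigma(S\cup S')\ge\lambda-\sum_{i\in S}\min\{a^i,\lambda\}(1-y^i)+\sum_{i\in S'}\phi(a^i)y^i+\frac{\lambda}{a^{[2]}}\sum_{i\in T'}\big(\ell^i-(a^{[1]}-\lambda)y^i\big). \tag{18}$$

Here $a^{[1]}\ge a^{[2]}\ge\cdots$ are the values in $S$. If $T'\ne\emptyset$, we require $|S|\ge2$ and $a^{[2]}\ge\lambda$, as in Proposition 12 of Miller et al. [2003a]. Under this condition, (18) includes their inequalities (17), (22), and (49).

*Reverse covers.* Let $\mu=c-a(S)>0$, and suppose that $a^i\ge\mu$ for $i\in S'$. Let $n'$ be the number of $i\in S'$ with $a^i>\mu$. Let $E'_h$ be the sum of the $\min\{h,n'\}$ largest values $a^i-\mu$, $i\in S'$, and put
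$$\psi(u)=\min\Big\{\min_{0\le h<n'}\max\{E'_h,\ u-h\mu\},\ \ E'_{n'}\Big\}.$$
For numbers $f^i\ge\psi(a^i)$, $i\in S$, consider

$$\sigma(S\cup S')\ge-\sum_{i\in S}f^i(1-y^i)+\sum_{i\in S'}(a^i-\mu)y^i+\rho\sum_{i\in T'}(\ell^i-\mu y^i). \tag{19}$$

If $T'\neq\emptyset$, we require

$$0\le\rho\le1,\qquad f^i\ge\rho a^i\ \ (i\in S),\qquad(1-\rho)a^i\le\mu\ \ (i\in S'). \tag{20}$$

Taking $S'=\emptyset$, $f^i=a^i$, and $\rho=1$ gives the reverse cover inequalities (33) of Miller et al. [2003a]. Taking $f^i=\psi(a^i)$ gives their inequalities (65), and those of their inequalities (67) that satisfy (20). The last condition in (20) is not in their Proposition 24, but some further condition is needed.

**Example 1 (continued).** Their inequality (69), an instance of (67), reads
$$s^2+s^3+s^4\ge13-y^2-2y^3-4y^4+\tfrac6{13}(x^1-y^1).$$
The point $x=(2,4,5,0)$, $y=(1,1,1,0)$, $s=(3,0,0,10)$ is feasible for PI and violates it by $6/13$.

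**Proposition 12.** *Each inequality (18) or (19), under the stated conditions, has a derivation of depth 2 and size polynomial in $P$ and $T$ in every $k$-period relaxation that retains the capacity constraint of period $j$.*

*Proof.* See Appendix A.

Propositions 1 and 12 and Theorem 10 give the result for production planning.

**Corollary 13.** *Fix $k\ge1$ and $r\ge2$. Given an instance of MCL and an integer $K$, one can compute, in time polynomial in $K$ and the input length, a valid lower bound that is at least the LP bound with the families $\mathcal F(r,K)$ of all relaxations with at most $k$ periods or at most $k$ items, in the sense of Section 2.1. For a suitable polynomial $K$, these families include the inequalities of Miller et al. [2003a] listed above, under the stated conditions, for all periods and all the substitutions above.*

## 6. Conclusions and future directions

For bounded relaxations of fixed width, the bound given by all short disjunctive derivations of fixed depth can be matched in polynomial time. This holds although the relaxations are $\mathcal{NP}$-hard, and although finding a violated member of a particular subfamily can be $\mathcal{NP}$-hard as well. For MCL, matching this bound requires no heuristic choice of covers, substitutions, or disjunctions.

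The result is one of complexity. The degree of the polynomial is large even for $k=1$, and we do not propose the algorithm for computation as it stands. It would be useful to know whether the degree can be made independent of $k$, and whether the ellipsoid method can be avoided.

Two kinds of derivation are not covered in general: those of unbounded depth, and those that use splits with exponentially large coefficients. Theorem 9 still applies to any such cut that has a certificate with polynomially many pieces and at most exponential slope. Identifying further multi-period families with such certificates is a natural next step.

## Appendix A: Proof of Proposition 12

The inequalities

$$\sigma^i\ge0,\qquad \sigma^i\ge a^iy^i-\ell^i \tag{21}$$

are $s^i+d^iy^i\ge d^i$ and $s^i+x^i\ge d^i$. Both are $(l,S)$ inequalities (Barany, Van Roy, and Wolsey [1984]).

Each has a derivation of depth 1 with at most $T+1$ terms. Among the periods whose setup variable appears in the inequality, let $h$ be the first that has a setup, and let $h=l+1$ if there is none. Each value of $h$ defines a box. On that box, the sum of the balance rows for periods $j,\dots,h-1$ gives (5).

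Define
$$G_0=-\sigma(S\cup S'),\qquad G_1=\sum_{i\in S\cup S'}(a^iy^i-\ell^i-\sigma^i)+\sum_{i=1}^P\ell^i-c .$$
The inequalities $G_0\le0$ and $G_1\le0$ are sums of inequalities (21) and the capacity row. Since $\ell^i\ge0$,

$$G_1\ge G_0+\sum_{i\in S\cup S'}a^iy^i+\ell(T')-c . \tag{22}$$

Let $F$ be the right-hand side minus the left-hand side of (18) or (19). It suffices to give at most three terms, with labels bounded by $P$, on each of which $F$ is at most a fixed convex combination of $G_0$ and $G_1$. The sequences $E_h$ and $E'_h$ start at 0 and are nondecreasing and concave. They are therefore subadditive.

*Inequality (18).* If $T'\ne\emptyset$, we first claim that
$$\frac{\lambda}{a^{[2]}}\,(u-a^{[1]}+\lambda)\le\phi(u)\qquad\text{for }u\ge0.$$
For $n_S=0$, both sides equal $u$. Otherwise $\phi$ alternates between slopes 0 and 1, and the left-hand side has slope in $[0,1]$. So it suffices to check the points $u=a^{[1]}+\dots+a^{[h]}-\lambda$, $1\le h\le n_S$, at which slope 1 begins. There $\phi(u)=(h-1)\lambda$, and the claim follows from $a^{[2]}+\dots+a^{[h]}\le(h-1)a^{[2]}$.

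Put $u^i=a^iy^i$ for $i\in S'$ and $u^i=\ell^i$ for $i\in T'$. Since $\phi(0)=0$, the last two sums in (18) total at most $\sum_{i\in S'\cup T'}\phi(u^i)$.

Let $h^i\in\{0,\dots,n_S\}$ attain the maximum in the definition of $\phi(u^i)$. It depends only on the block of item $i$ in period $j$. We have $\phi(u^i)\le u^i-E_{h^i}$, and $\phi(u^i)\le h^i\lambda$ if $h^i<n_S$. Let $q$ be the number of $i\in S$ with $a^i>\lambda$ and $y^i=0$. We use two terms.

- If $\sum h^i<q$, then every $h^i<n_S$, and
$$F\le G_0+\lambda-q\lambda+\lambda\sum h^i\le G_0 .$$
- If $\sum h^i\ge q$, then $\sum\phi(u^i)\le\sum u^i-E_q$. Also,
$$\lambda-\sum_{i\in S}\min\{a^i,\lambda\}(1-y^i)=\sum_{i\in S}a^iy^i-c+\sum_{i\in S}(a^i-\lambda)^+(1-y^i)\le\sum_{i\in S}a^iy^i-c+E_q .$$
Together with (22), these give $F\le G_1$.

*Inequality (19).* The first term is $y(T')\ge1$. On it, (20) and (22) give
$$F\le G_0+\rho\Big(\sum_{i\in S\cup S'}a^iy^i-a(S)+\ell(T')-\mu\Big)\le(1-\rho)G_0+\rho G_1 .$$

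The other two terms lie in the box $y(T')=0$, where the last sum in (19) vanishes. For $i\in S$ with $y^i=0$, let $h^i\in\{0,\dots,n'\}$ attain the minimum in the definition of $\psi(a^i)$. Then $f^i\ge E'_{h^i}$, and $f^i\ge a^i-h^i\mu$ if $h^i<n'$. Put $h^i=0$ if $y^i=1$. Let $q$ be the number of $i\in S'$ with $a^i>\mu$ and $y^i=1$.

- If $q\le\sum h^i$, then $F\le G_0+E'_q-\sum E'_{h^i}\le G_0$.
- If $q>\sum h^i$, then every $h^i<n'$, and
$$F\le G_0+\sum_{i\in S\cup S'}a^iy^i-a(S)-\mu\Big(q-\sum h^i\Big)\le G_1 .$$

This completes the proof. ∎
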